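\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\M}{\mathcal{M}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Tr}{\mathsf{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator*{\argmax}{argmax}

\title{Optimal Deterministic Complexity of Proximal Ascent Methods for Nonconvex-Concave Minimax Problems on Riemannian Manifolds without Dual Smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
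Xie and Li showed that descent ascent with exact proximal ascent steps finds an $\eps$-game-stationary point of a nonconvex-concave minimax problem on a compact manifold in $\mathcal O(\eps^{-3})$ outer iterations, provided that the dual gradient is Lipschitz continuous. We determine what such steps can achieve without this assumption. The coupling function is smooth in the primal variable on the ambient space, and is concave and merely H\"older continuous of order $\alpha\in(0,1]$ in the dual variable. We propose an algorithm that finds an $\eps$-game-stationary point with $\mathcal O(\eps^{-(8+\alpha)/(2+\alpha)})$ primal gradients and proximal steps, and a Moreau-type optimization-stationary point with $\mathcal O(\eps^{-(8+2\alpha)/(2+\alpha)})$. We prove that no deterministic method has a better dimension-free exponent for either task. The lower bounds hold in Euclidean space, and also on a sphere of fixed radius if the output must lie in a fixed sublevel set. For $\alpha<1$ the dual set is accessed only through the oracle, while for $\alpha=1$ it can be a known ball. In particular, the rate $\eps^{-3}$ remains attainable when the coupling is only Lipschitz continuous in the dual variable, and it is then optimal.
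\end{abstract}

\section{Introduction}\label{sec:1}
This paper concerns the oracle complexity of the nonconvex-concave (NC-C) minimax problem
\begin{equation}\label{Prob}
\min_{x\in\M}\max_{y\in S}F(x,y):=f(x,y)+h(x)-g(y),
\end{equation}
where $\M$ is a submanifold of a Euclidean space $\E_1$ and $S$ is a subset of a Euclidean space $\E_2$. We work under the following assumptions.

\begin{assumption}\label{A}
$(i)$ The set $\M$ is a compact smooth embedded submanifold, or $\M=\E_1$. The set $S$ is compact and convex, and $\|y\|\le\sigma$ on $S$. The functions $h$ and $g$ are real-valued and convex, and $h$ is $L_h$-Lipschitz.

$(ii)$ For each $y\in S$, the gradient $\nabla_xf(\cdot,y)$ is $L$-Lipschitz on $\E_1$.

$(iii)$ There are $G>0$ and $\alpha\in(0,1]$ such that, for each $x\in\E_1$, the function $f(x,\cdot)$ is concave on $S$ and
\[|f(x,y)-f(x,y')|\le G\|y-y'\|^\alpha\qquad(y,y'\in S).\]

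$(iv)$ The value function $Q(x):=\max_{y\in S}F(x,y)$ and the initial point $x_0\in\M$ satisfy $Q(x_0)-\inf_\M Q\le\Delta$.
\end{assumption}

We do not assume that $\nabla_yf$ exists, or that $\nabla_xf$ is Lipschitz in $y$. When $\M$ is compact, it suffices that $(ii)$ and $(iii)$ hold for $x$ in a closed ball containing $\M$ in its interior. Indeed, one can precompose $f$ with a smooth map into that ball which has bounded derivatives and is the identity near $\M$. So every twice continuously differentiable $f$ that is concave in $y$ is covered with $\alpha=1$. The next two examples are not smooth in $y$.

\begin{example}\textbf{Penalties with learned weights.}
Let $f(x,y)=\ip{\mathcal A(x)}{y}-\sum_{i}c_i(x)\|D_iy\|$, where $\mathcal A$ and $c_i\ge0$ are smooth and the $D_i$ are matrices. This describes an adversary who pays a weighted lasso or total variation penalty whose weights are chosen by the minimizing player. The nonsmooth term depends on $x$, so it cannot be moved into $g$. Here $\alpha=1$.
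\end{example}

\begin{example}\textbf{Power utilities.}
Let $S$ be a simplex and $f(x,y)=\sum_ic_i(x)y_i^{\alpha}$ with smooth $c_i\ge0$. For $\alpha<1$, the dual gradient is in general unbounded near the boundary of $S$, but Assumption \ref{A}$(iii)$ holds with exponent $\alpha$.
\end{example}

Xie and Li \cite{XL} study \eqref{Prob} on compact manifolds when $\nabla_yf$ is $L_y$-Lipschitz in $(x,y)$. Their method MPGDA-PA combines the tangent-space proximal step of \cite{ManPG} with an exact proximal ascent step, and it reaches an $\eps$-game-stationary point in $\mathcal O(\eps^{-3})$ outer iterations. The same exponent is obtained in \cite{RADA} for linear coupling and, with gradient steps only, in \cite{CDW} for smooth objectives. For jointly smooth problems over convex sets, the optimal deterministic orders are now known to be $\eps^{-5/2}$ for game stationarity and $\eps^{-3}$ for stationarity of the Moreau envelope \cite{PZL}; see also \cite{LJJ,LNPZ,TJNO,WGY,ZXS}. All these upper bounds use a Lipschitz bound on the mixed derivative. So does the convex-concave method of \cite{BCS}, which takes proximal steps on a coupling that is nonsmooth in one variable. Without such a bound one can apply the subgradient method to the weakly convex function $Q$. In Euclidean space this costs $\mathcal O(\eps^{-4})$ steps \cite{DD}, which is optimal for general Lipschitz weakly convex functions \cite{LP}. On the other hand, MPGDA-PA never evaluates $\nabla_yf$, because it solves the regularized dual problem exactly. This raises the question of whether its rate needs $L_y$ at all, and of how far a rate free of $L_y$ can be improved.

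We answer both questions for deterministic methods and dimension-free bounds. First, we give an algorithm with complexities
\[
\mathcal O\big(\eps^{-\frac{8+\alpha}{2+\alpha}}\big)\ \text{ for game stationarity},\qquad
\mathcal O\big(\eps^{-\frac{8+2\alpha}{2+\alpha}}\big)\ \text{ for strong optimization stationarity},
\]
where the second notion is of Moreau type (Definition \ref{def:os}). For $\alpha=1$ the exponents are $3$ and $10/3$. Both are below $4$ for every $\alpha>0$ and tend to $4$ as $\alpha\to0$. Second, we prove matching lower bounds for all deterministic algorithms, even though a single query solves a whole regularized dual problem. They hold for $\M=\E_1$, and on a sphere of fixed radius if the output must satisfy $Q(x)\le Q(x_0)+\Delta$. For $\alpha=1$ the set $S$ is a known ball, and for $\alpha<1$ it is accessed through the oracle. Thus $3$ is the exact exponent for game stationarity when $L_y$ is replaced by a Lipschitz constant of $f(x,\cdot)$. We do not claim that it is optimal when $L_y$ is held fixed; in Euclidean space it is not \cite{PZL}.

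Section \ref{sec:2} collects the preliminary estimates, and Section \ref{sec:3} defines stationarity and the oracle. The algorithm is analyzed in Section \ref{sec:4}. Section \ref{sec:5} constructs the hard instance, and Section \ref{sec:6} derives the lower bounds.

\section{Preliminaries}\label{sec:2}
We write $t_+=\max\{t,0\}$, and $\mathbb I_S$ for the indicator function of $S$. The tangent and normal spaces at $x\in\M$ are $T_x\M$ and $N_x\M$. The orthogonal projection onto $T_x\M$ is $\mathrm{Proj}_x$, and $\Pi(w)$ is a nearest point of $\M$ to $w$.

\subsection{Riemannian submanifold}
There is $\kappa\ge0$ such that, for all $x,x'\in\M$ and $v\in T_x\M$,
\begin{equation}\label{kappa}
\dist(x+v,\M)\le\kappa\|v\|^2,\qquad \dist(x'-x,T_x\M)\le\kappa\|x'-x\|^2 .
\end{equation}
For compact $\M$, see \cite[Appendix B]{BAC} and \cite[Theorem 4.18]{Federer}. One can take $\kappa=1/(2R_0)$ on a sphere of radius $R_0$, and $\kappa=0$ on $\E_1$. Put
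\[G_x:=\sup_{\M\times S}\|\nabla_xf\|,\qquad \ell:=2L+\kappa(G_x+L_h),\]
with $\ell=2L$ if $\M=\E_1$. Lemma \ref{lem:interp} below shows that $G_x<\infty$ for compact $\M$.

\begin{lemma}\label{lem:transfer}
Let $\varphi:\E_1\to\R$ have a $C$-Lipschitz gradient, let $x\in\M$, and put $c=2C+\kappa(\|\nabla\varphi(x)\|+L_h)$. For all $v\in T_x\M$ and $x'\in\M$,
\begin{align*}
(\varphi+h)(\Pi(x+v))&\le(\varphi+h)(x+v)+c\|v\|^2,\\
(\varphi+h)(x+\mathrm{Proj}_x(x'-x))&\le(\varphi+h)(x')+c\|x'-x\|^2 .
\end{align*}
\end{lemma}
\begin{proof}
Let $t=\|v\|$ in the first case and $t=\|x'-x\|$ in the second. By \eqref{kappa}, the two points compared are at distance at most $\min\{t,\kappa t^2\}$. Both lie in the ball of radius $2t$ about $x$, on which $\varphi+h$ is Lipschitz with constant $\|\nabla\varphi(x)\|+2Ct+L_h$.
\end{proof}

\subsection{The value function}
A Landau-type interpolation inequality shows that Assumption \ref{A} already forces some regularity of the coupling.

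\begin{lemma}\label{lem:interp}
For $x\in\E_1$ and $y,y'\in S$, we have $\|\nabla_xf(x,y)-\nabla_xf(x,y')\|^2\le4LG\|y-y'\|^\alpha$.
\end{lemma}
\begin{proof}
The function $\varphi=f(\cdot,y)-f(\cdot,y')$ has a $2L$-Lipschitz gradient, and $|\varphi|\le G\|y-y'\|^\alpha$. With $w=\nabla\varphi(x)/(2L)$, the descent lemma gives $\varphi(x+w)-\varphi(x-w)\ge\|\nabla\varphi(x)\|^2/(2L)$.
\end{proof}

Let $\Phi(x)=\max_{y\in S}\{f(x,y)-g(y)\}$, so that $Q=\Phi+h$. Then $\Phi$ is $L$-weakly convex. Since $\nabla_xf$ is continuous, Danskin's theorem \cite[Section 2.8]{Clarke} says that $\partial\Phi(x)$ is the convex hull of the vectors $\nabla_xf(x,y)$ with $y$ a maximizer. In fact,
\begin{equation}\label{danskin}
\partial\Phi(x)=\{\nabla_xf(x,y): y\text{ maximizes }F(x,\cdot)\text{ over }S\}.
\end{equation}
To see this, let $y=\sum\lambda_iy_i$ be a convex combination of maximizers. Then $y$ is a maximizer, and the function $f(\cdot,y)-g(y)-\sum\lambda_i(f(\cdot,y_i)-g(y_i))$ is nonnegative and vanishes at $x$. Hence its gradient vanishes at $x$.

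For $\gamma>0$, define
\[\Phi_\gamma(x)=\max_{y\in S}\Big\{f(x,y)-g(y)-\frac\gamma2\|y\|^2\Big\},\]
and let $y_\gamma(x)$ be the maximizer. The next lemma provides an inexact oracle for $\Phi_\gamma$ of the kind studied in \cite{DGN}.

\begin{lemma}\label{lem:model}
Let $\zeta>0$ and $M=4LG\gamma^{-\alpha/2}\zeta^{\alpha/2-1}$. For all $x,x'\in\E_1$,
\[\Phi_\gamma(x')\le\Phi_\gamma(x)+\ip{\nabla_xf(x,y_\gamma(x))}{x'-x}+\frac{L+M}{2}\|x'-x\|^2+\zeta .\]
\end{lemma}
\begin{proof}
Put $y=y_\gamma(x)$, $y'=y_\gamma(x')$, $s=\|y'-y\|$ and $t=\|x'-x\|$. Apply the descent lemma to $f(\cdot,y')$, and then use strong concavity at $x$ and Lemma \ref{lem:interp}. This gives
\[\Phi_\gamma(x')\le\Phi_\gamma(x)-\frac\gamma2s^2+\ip{\nabla_xf(x,y)}{x'-x}+2\sqrt{LGs^\alpha}\,t+\frac L2t^2 .\]
Finally, $2\sqrt{LGs^\alpha}\,t-\frac M2t^2\le 2LGs^\alpha/M=\frac12(\gamma s^2)^{\alpha/2}\zeta^{1-\alpha/2}\le\frac12(\gamma s^2+\zeta)$.
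\end{proof}

\section{Optimality Conditions and Oracle Model}\label{sec:3}
For $x\in\M$, $d\in\E_1$ and $\beta>0$, the tangent proximal step is
\[u_\beta(x,d):=\argmin_{v\in T_x\M}\Big\{\ip dv+h(x+v)+\frac\beta2\|v\|^2\Big\}.\]
By strong convexity, the map $d\mapsto\beta u_\beta(x,d)$ is nonexpansive.

\begin{definition}[Game stationarity]\label{def:gs}
A pair $(x,y)\in\M\times S$ is $\eps$-game-stationary if, for some $\beta\ge L$,
\[\|\beta u_\beta(x,\nabla_xf(x,y))\|\le\eps\quad\text{and}\quad\dist\big(0,\partial(\mathbb I_S-F(x,\cdot))(y)\big)\le\eps .\]
\end{definition}

For differentiable $f$, this is the definition of \cite[Section 3]{XL} with the added requirement $\beta\ge L$. If $h=0$, the first condition reads $\|\mathrm{Proj}_x\nabla_xf(x,y)\|\le\eps$, whatever $\beta$ is.

\begin{definition}[Strong optimization stationarity]\label{def:os}
A point $x\in\M$ is strongly $\eps$-optimization-stationary if there is $u\in\E_1$ with $\|u\|\le\eps/L$ and
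\[\dist\big(0,\partial\Phi(x+u)+\partial h(x+u)+N_x\M\big)\le\eps .\]
\end{definition}

For $\M=\E_1$ this is, up to constants, the usual Moreau envelope criterion \cite{DD}. The optimization stationarity of \cite{XL} is weaker, since it uses an $\eps$-subdifferential of $\Phi$. We prove no lower bound for that weaker notion.

An \emph{oracle call} is one of the following two operations.
\begin{itemize}
\item A \emph{first-order call} at $(x,y)\in\E_1\times S$ returns $f(x,y)$, $g(y)$ and $\nabla_xf(x,y)$.
\item An \emph{ascent call} at $x\in\E_1$, $c\in\E_2$, $\mu>0$ and $\theta\in\{0,1\}$ returns
\begin{equation}\label{ascent}
\argmax_{y\in S}\Big\{\theta f(x,y)-g(y)-\frac\mu2\|y-c\|^2\Big\}.
\end{equation}
\end{itemize}
The case $\theta=1$ is the dual step of MPGDA-PA, and $\theta=0$ is the proximal map of $g$ on $S$. A deterministic algorithm knows $\M$, $h$, $x_0$, $\eps$ and the constants. Its queries and its output are arbitrary functions of the earlier answers. In the upper bound we also count tangent proximal steps, values of $h$ and evaluations of $\Pi$. In the lower bound these are free, and a first-order call may be made at any $y\in\E_2$ and also returns $\nabla_yf$.

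On a compact manifold, stationarity alone does not distinguish minimization from maximization: for $h=0$, a joint maximizer of $F$ is game-stationary. There we ask that the output satisfy
\begin{equation}\label{level}
Q(x)\le Q(x_0)+\Delta .
\end{equation}
Our algorithm satisfies \eqref{level}. So do the iterates of MPGDA-PA once $\Delta$ exceeds a constant determined by $\sigma$ and its parameters; see the complexity proof in \cite[Section 4]{XL}.

\section{The Proposed AMPGDA Algorithm}\label{sec:4}
We now present an accelerated manifold proximal gradient descent ascent (AMPGDA) algorithm. Its first stage is an inexact proximal point method on $\Phi_\gamma+h$, as in \cite{LJJ,TJNO}. The subproblems are posed on tangent spaces and solved by an accelerated method \cite{Tseng} with the inexact oracle of Lemma \ref{lem:model}, in the spirit of \cite{Nesterov}.

This stage is enough for Definition \ref{def:os}. It is not enough for Definition \ref{def:gs}, because an average of dual iterates need not have a small dual residual. The later stages therefore add primal quadratics of increasing weight, an idea due to \cite{AZ} (see also \cite{LOZ}), until the inner method needs only one step. The dual output is then an exact regularized best response.

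Given $\eps$ and $\gamma$, set
\begin{gather*}
\delta=\frac{\eps^2}{10^4\ell},\qquad B=4G\gamma^{-\alpha/2}\delta^{\alpha/2-1},\qquad\Lambda=64^{1/\alpha},\\
\ell_j=\Lambda^j\ell,\qquad\delta_j=(4\Lambda)^{-j}\delta,\qquad N_j=\big\lceil(2^{-j}B)^{2/(2+\alpha)}\big\rceil .
\end{gather*}
Stage $j$ ends at a point $z_j$ and works with
\begin{gather*}
\psi_j(x)=11\sum_{i<j}\ell_i\|x-z_i\|^2,\qquad F_j(x,y)=F(x,y)-\frac\gamma2\|y\|^2+\psi_j(x),\\
Q_j(x)=\max_{y\in S}F_j(x,y).
\end{gather*}
We write $\Sigma_t=t(t+1)/2$. The method is stated in Algorithm \ref{alg}, and one pass through its inner loop is called a \emph{round}.

\begin{algorithm}[!ht]
\caption{AMPGDA for problem \eqref{Prob}}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $x_0\in\M$, $\eps>0$, $\gamma>0$, an integer $J\ge0$. Set $z=x_0$.
\FOR{$j=0,\dots,J$}
\LOOP
\STATE Set $v_0=w_0=0$.
\FOR{$t=1,\dots,N_j$}
\STATE $\theta_t=t/\Sigma_t$,\quad $\tilde v_t=(1-\theta_t)v_{t-1}+\theta_tw_{t-1}$,\quad $y_t=y_\gamma(z+\tilde v_t)$.
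\STATE $d_t=\nabla_xf(z+\tilde v_t,y_t)+\nabla\psi_j(z+\tilde v_t)+2\ell_j\tilde v_t$.
\STATE $w_t=\argmin_{v\in T_z\M}\big\{\sum_{i\le t}i\ip{d_i}{v}+\Sigma_th(z+v)+4\ell_jN_j^2\|v\|^2\big\}$.
\STATE $v_t=(1-\theta_t)v_{t-1}+\theta_tw_t$.
\ENDFOR
\STATE $z^+=\Pi(z+v_{N_j})$,\quad $\bar y=\Sigma_{N_j}^{-1}\sum_{t\le N_j}t\,y_t$.
\STATE If $Q_j(z^+)\le Q_j(z)-\delta_j$, set $z=z^+$. Otherwise set $z_j=z$ and leave the loop.
\ENDLOOP
\ENDFOR
\STATE \textbf{return} $(z,\bar y)$.
\end{algorithmic}
\end{algorithm}

A round of stage $j$ costs $\mathcal O(N_j)$ operations. Assume from now on that $\kappa\eps\le\ell$. Since $\Lambda\ge64$, the gradient of $f(\cdot,y)+\psi_j$ is Lipschitz with constant
\begin{equation}\label{smoothj}
L+22\sum_{i<j}\ell_i\le\ell_j/2 .
\end{equation}
Suppose that $z\in\M$ and $\|\nabla\psi_j(z)\|\le\eps$. Then the constant of Lemma \ref{lem:transfer} for this function at $z$ is at most $\ell_j$. Indeed, it is at most $\ell$ for $j=0$, and at most $2\ell+44\ell_j/63$ for $j\ge1$.

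\begin{lemma}\label{lem:round}
If a round of stage $j$ starts at $z$ with $\|\nabla\psi_j(z)\|\le\eps$, then
\[Q_j(z^+)\le F_j(z+v,\bar y)+9\ell_j\|v\|^2+\delta_j\qquad\text{for all }v\in T_z\M .\]
\end{lemma}
\begin{proof}
Write $N=N_j$ and $\zeta=\delta_j/N$. Let $P(v,y)=F_j(z+v,y)+\ell_j\|v\|^2$, which is convex in $v$ and concave in $y$, and let $P(v)=\max_{y\in S}P(v,y)$. Define the convex functions
\[l_t(v)=P(\tilde v_t)-h(z+\tilde v_t)+\ip{d_t}{v-\tilde v_t}+h(z+v).\]
Then $l_t\le P(\cdot,y_t)\le P$.

Since $L\le\ell$ and $\Lambda^{\alpha/2}=8$, the constant $M$ of Lemma \ref{lem:model} satisfies
\[M\le\ell_jB\,\big(\Lambda^{-1}(4\Lambda)^{1-\alpha/2}\big)^jN^{1-\alpha/2}\le\ell_j2^{-j}BN^{1-\alpha/2}\le\ell_jN^2 .\]
Lemma \ref{lem:model} and \eqref{smoothj} therefore give $P(v)\le l_t(v)+2\ell_jN^2\|v-\tilde v_t\|^2+\zeta$. Take $v=v_t$, and use $v_t-\tilde v_t=\theta_t(w_t-w_{t-1})$, $\Sigma_t\theta_t^2\le2$ and the convexity of $l_t$. We obtain
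\[\Sigma_tP(v_t)\le\Sigma_{t-1}P(v_{t-1})+t\,l_t(w_t)+4\ell_jN^2\|w_t-w_{t-1}\|^2+\Sigma_t\zeta .\]
The point $w_t$ minimizes $m_t(v)=\sum_{i\le t}i\,l_i(v)+4\ell_jN^2\|v\|^2$ over $T_z\M$. Strong convexity gives
\[m_{t-1}(w_{t-1})+4\ell_jN^2\|w_t-w_{t-1}\|^2\le m_{t-1}(w_t).\]
By induction, $\Sigma_NP(v_N)\le m_N(w_N)+\zeta\sum_{t\le N}\Sigma_t$. Divide by $\Sigma_N\ge N^2/2$ and use concavity in $y$. This yields $P(v_N)\le P(v,\bar y)+8\ell_j\|v\|^2+\delta_j$ for all $v\in T_z\M$. Finally, $Q_j(z^+)\le P(v_N)$ by Lemma \ref{lem:transfer}.
\end{proof}

\begin{proposition}\label{prop:stages}
Stage $0$ has at most $1+(\Delta+\gamma\sigma^2/2)/\delta$ rounds, and each later stage has at most $1+8\Lambda$ rounds. Every iterate $z$ of stage $j$ satisfies $\|\nabla\psi_j(z)\|\le0.63\eps$ and $Q(z)\le Q(x_0)+\gamma\sigma^2/2$. At the end of stage $j$,
\begin{equation}\label{cert}
Q_j(z_j)\le F_j(z_j+v,\bar y)+9\ell_j\|v\|^2+2\delta_j\qquad\text{for all }v\in T_{z_j}\M .
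\end{equation}
\end{proposition}
\begin{proof}
The current value $Q_j(z)$ never increases, since $Q_{j+1}(z_j)=Q_j(z_j)$. Together with $Q-\gamma\sigma^2/2\le Q_0\le Q$ and $Q_0\le Q_j$, this gives the bound on $Q(z)$ and the length of stage $0$.

We prove the rest by induction on $j$, starting from $\psi_0=0$. If the bound on $\nabla\psi_j$ holds in stage $j$, then \eqref{cert} follows from Lemma \ref{lem:round} and the exit test. For $x\in\M$, take $v=\mathrm{Proj}_{z_j}(x-z_j)$ in \eqref{cert} and apply Lemma \ref{lem:transfer}. We get $Q_j(x)\ge Q_j(z_j)-10\ell_j\|x-z_j\|^2-2\delta_j$, that is,
\[Q_{j+1}(x)\ge Q_{j+1}(z_j)+\ell_j\|x-z_j\|^2-2\delta_j\qquad(x\in\M).\]
So stage $j+1$ has at most $1+2\delta_j/\delta_{j+1}=1+8\Lambda$ rounds. Moreover, an iterate $z$ of any stage $m>j$ has $Q_{j+1}(z)\le Q_m(z)\le Q_{j+1}(z_j)$. Hence $\ell_j\|z-z_j\|\le\sqrt{2\ell_j\delta_j}=2^{-j}\sqrt{2\ell\delta}$. Summing these bounds over the completed stages shows that $\|\nabla\psi_{j+1}(z)\|\le44\sqrt{2\ell\delta}\le0.63\eps$ in stage $j+1$.
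\end{proof}

To state the complexity, put
\[
\mathcal N_{\rm gs}(\ell)=\Big(\frac{G^2\sigma^\alpha\ell^{2-\alpha}}{\eps^{4-\alpha}}\Big)^{\frac1{2+\alpha}},\qquad
\mathcal N_{\rm os}(\ell)=\Big(\frac{G\sigma^\alpha\ell}{\eps^{2}}\Big)^{\frac2{2+\alpha}} .
\]

\begin{theorem}\label{thm:upper}
Let Assumption \ref{A} hold, and let $\eps>0$ satisfy $\eps^2\le\ell\Delta$, $\eps\sigma\le\Delta$ and $\kappa\eps\le\ell$.

$(i)$ With $\gamma=\eps/\sigma$ and $J=\lceil\log_2B\rceil_+$, Algorithm \ref{alg} returns an $\eps$-game-stationary point after $\mathcal O\big(\ell\Delta\eps^{-2}(1+\mathcal N_{\rm gs}(\ell))\big)$ operations.

$(ii)$ With $\gamma=2\delta/\sigma^2$ and $J=0$, it returns a strongly $\eps$-optimization-stationary point $z$ after $\mathcal O\big(\ell\Delta\eps^{-2}(1+\mathcal N_{\rm os}(\ell))\big)$ operations.

In both cases \eqref{level} holds, and the implied constants depend only on $\alpha$.
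\end{theorem}
\begin{proof}
We have $\gamma\sigma^2/2\le\Delta$ and $\sum_{j\le J}N_j=\mathcal O(N_0)$. So Proposition \ref{prop:stages} gives \eqref{level} and the cost $\mathcal O(\ell\Delta\eps^{-2}N_0)$. Substituting $\gamma$ into $B$ gives the two stated bounds.

$(i)$ Since $N_J=1$, we have $\bar y=y_\gamma(z)$. Thus $-\gamma\bar y\in\partial(\mathbb I_S-F(z,\cdot))(\bar y)$, and the dual residual is at most $\gamma\sigma=\eps$. Also $Q_J(z)=F_J(z,\bar y)$. Put $d=\nabla_xf(z,\bar y)+\nabla\psi_J(z)$ and $\beta=20\ell_J$. By \eqref{cert} and \eqref{smoothj},
\[\ip dv+h(z+v)-h(z)+\frac\beta2\|v\|^2\ge-2\delta_J\qquad(v\in T_z\M).\]
The left side is $\beta$-strongly convex and vanishes at $0$. Hence $\|\beta u_\beta(z,d)\|\le2\sqrt{\beta\delta_J}\le0.09\eps$. Removing $\nabla\psi_J(z)$ from $d$ changes this norm by at most $0.63\eps$.

$(ii)$ By \eqref{cert}, $Q(z)\le Q(z+v)+9\ell\|v\|^2+3\delta$ for all $v\in T_z\M$. Let $u$ minimize the strongly convex function $Q(z+v)+10\ell\|v\|^2$ over $T_z\M$. Comparison with $v=0$ gives $\ell\|u\|^2\le3\delta$, so $20\ell\|u\|\le\eps$. The optimality condition is $-20\ell u\in\partial\Phi(z+u)+\partial h(z+u)+N_z\M$.
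\end{proof}

For $\alpha=1$, the leading term in part $(i)$ is $\ell^{4/3}G^{2/3}\sigma^{1/3}\Delta\,\eps^{-3}$. This is the exponent of MPGDA-PA, with no dependence on $L_y$.

\section{The Hard Instance}\label{sec:5}
We use the zero-chain method of \cite{CDHS}, with inner chains inserted into an outer chain as in \cite{LTZJ}. The inner chains alternate primal and dual coordinates as in \cite{OX}, and have the entrance and exit layout of \cite{PZL}. Showing that a norm restriction is inactive at stationary points is also a step in \cite{ZXS}.

The additional difficulty here is that the bilinear coupling must be cut off to have a small H\"older constant in $y$. The cut-off has to preserve concavity in $y$ and smoothness in $x$, and an exact ascent step must not reveal the rest of the chain. We achieve this by taking a smoothed minimum of the coupling and a barrier that is monotone under truncation.

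\subsection{Construction}
Fix integers $T,N\ge1$ and a number $r\ge32$ with $r^2\le T$. Put
\[R=10(r+\sqrt N),\qquad D=13Nr .\]
The primal variable is $\xi=(z,p)$, with $z\in\R^T$ and blocks $p_k=(u_k,q_{k,1},\dots,q_{k,N-1},w_k)$ for $k=1,\dots,T$. The dual variable is $\eta=(\eta_{k,j})\in\R^{T\times N}$. Order the $n=T(2N+2)$ coordinates as
\[u_1,\ \eta_{1,1},\ q_{1,1},\ \eta_{1,2},\ \dots,\ q_{1,N-1},\ \eta_{1,N},\ w_1,\ z_1,\ u_2,\ \dots,\ w_T,\ z_T .\]
Let $Z_t$ be the set of pairs $(\xi,\eta)$ supported on the first $t$ positions. Let $\Tr_t\eta$ be $\eta$ with its coordinates beyond position $t$ set to zero.

Write $q_{k,0}=u_k/\sqrt N$ and $q_{k,N}=w_k/\sqrt N$, and define $(Ap)_{k,j}=q_{k,j-1}-q_{k,j}$. Then $\|A\|\le2$. In each block, the kernel of $A$ is spanned by $\iota=(1,N^{-1/2},\dots,N^{-1/2},1)$, and $\|\iota\|^2\le3$. The $k$-th block of $A^\top\eta$ is
\[\big(\eta_{k,1}/\sqrt N,\ \eta_{k,2}-\eta_{k,1},\ \dots,\ \eta_{k,N}-\eta_{k,N-1},\ -\eta_{k,N}/\sqrt N\big).\]
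Summing these entries and using the Cauchy--Schwarz inequality gives the first two of the bounds
\begin{equation}\label{Abounds}
|\eta_{k,j}|\le\sqrt{2N}\,\|(A^\top\eta)_k\|,\qquad\|\eta\|\le\sqrt2N\|A^\top\eta\|,\qquad\|A^\top\Tr_t\eta\|\le\|A^\top\eta\|+\|\eta\|_\infty .
\end{equation}
The third holds because truncation replaces at most one entry of $A^\top\eta$ by some $-\eta_{k,j}$, and leaves each other entry unchanged or zero.

Let $H(t)=\int_0^t\min\{s_+,1\}\,ds$ and $\chi(t)=H(t)-H(t-1)$. Thus $\chi'(t)=(1-|t-1|)_+$, with $\chi=0$ on $(-\infty,0]$ and $\chi=1$ on $[2,\infty)$. Put $\phi(t)=4\chi(1+t/4)\in[0,4]$, so that $\phi'(t)=(1-|t|/4)_+$. Define $\omega$ and $\vartheta$ by $\omega(0)=\vartheta(0)=0$ and
\[\omega'(t)=\max\{-2,\min\{t,2\}\},\qquad\vartheta'(t)=\begin{cases}-6|t|,&t\le2,\\6(t-4),&t\ge2.\end{cases}\]
Let $a_k=\chi(z_k-1)$, $a_0=1$, $a_{T+1}=0$ and $s_k=a_{k-1}-a_k$. The outer chain is
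\[E(\xi)=\sum_{k=1}^T\Big[\vartheta(z_k)-u_k+(1-s_k)\phi(u_k)+\omega(w_k)+\big(\chi(w_k)+a_{k+1}\big)\chi(1-z_k)\Big].\]
Informally, $a_k=1$ means that block $k$ is finished. The first unfinished block pushes its entrance $u_k$. The push travels along the inner chain to the exit $w_k$, which then moves $z_k$.

To define the coupling, let
\[K=\{\eta:\|A^\top\Tr_t\eta\|\le R\text{ for }t=1,\dots,n\},\qquad d(\eta)=\dist(\eta,K).\]
The set $K$ is closed and convex, contains $0$, and satisfies $\Tr_tK\subseteq K$. Hence $d(\Tr_t\eta)\le d(\eta)$. Let $m(t)=t-RH(t/R-1/2)$ and $\pi(p)=m(\|p\|)p/\|p\|$, with $\pi(0)=0$. The function $m$ is concave and nondecreasing. The map $\pi$ is $1$-Lipschitz, is the identity for $\|p\|\le R/2$, and satisfies $\|\pi\|\le R$. Its derivative is Lipschitz with constant $\mathcal O(1/R)$. Set
\[I=\ip{A\pi(p)}{\eta},\qquad W=8R\big(R-d(\eta)\big),\qquad\Gamma(p,\eta)=I-R^2H\Big(\frac{I-W}{R^2}\Big).\]
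So $\Gamma$ is a smoothed minimum of $I$ and $W$, and the weight of $I$ is $\tau:=1-H'((I-W)/R^2)\in[0,1]$. The unscaled instance is
\[\bar f(\xi,\eta)=E(\xi)+\frac12(\|p\|-r)_+^2+\Gamma(p,\eta).\]
Let $\bar S=\R^{T\times N}$ if $\alpha=1$ and $\bar S=K$ if $\alpha<1$. Put $\bar\Phi(\xi)=\max\{\bar f(\xi,\eta):\eta\in\bar S,\ \|\eta\|\le2D\}$.

\subsection{Properties of the instance}
\begin{lemma}\label{lem:reg}
The function $\bar f$ is continuously differentiable and is concave in $\eta$. There is an absolute constant $C_0\ge1$ such that the following hold.

$(i)$ For every $\eta$, the gradient $\nabla_\xi\bar f(\cdot,\eta)$ is $C_0$-Lipschitz, and $\|\nabla_\xi\bar f(0,\eta)\|\le1+5R$.

$(ii)$ $|\bar f(\xi,\eta)-\bar f(\xi,\eta')|\le8R^{2-\alpha}\|\eta-\eta'\|^\alpha$ for all $\xi$ and all $\eta,\eta'\in\bar S$.

$(iii)$ $\bar\Phi(0)\le2T$, and $\bar\Phi(\xi)\ge\|\xi\|^2/8-30T$ for all $\xi$.
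\end{lemma}
\begin{proof}
As a function of $(I,W)$, $\Gamma$ is concave and nondecreasing in both arguments. Hence it is concave in $\eta$. We have $\|A^\top\eta\|\le R+2d$, so $|I|\le R^2+2Rd$. It follows that
\begin{equation}\label{taud}
\tau<1\ \Longrightarrow\ d>0.7R,\qquad\qquad\tau>0\ \Longrightarrow\ d<5R/3 .
\end{equation}
Thus $\Gamma=I$ near $K$. Since $d$ is continuously differentiable off $K$, so is $\Gamma$ everywhere, and
\begin{equation}\label{gradG}
\nabla_p\Gamma=\tau\,\mathrm D\pi(p)^\top A^\top\eta,\qquad\nabla_\eta\Gamma=\tau A\pi(p)-8R(1-\tau)\nabla d(\eta).
\end{equation}
The last term is read as zero when $\tau=1$.

$(i)$ If $d(\eta)\ge5R/3$, then $\nabla_p\Gamma(\cdot,\eta)=0$. Otherwise $\|A^\top\eta\|\le5R$. In that case $\mathrm D\pi(p)^\top A^\top\eta$ is bounded by $5R$ and is $\mathcal O(1)$-Lipschitz in $p$, while $\tau$ is $(5/R)$-Lipschitz in $p$. So $\nabla_p\Gamma$ is $\mathcal O(1)$-Lipschitz. Each summand of $E$ has an $\mathcal O(1)$-Lipschitz gradient, and each variable occurs in at most three summands. The remaining term of $\bar f$ has a $1$-Lipschitz gradient. Finally, $\|\nabla E(0)\|=1$.

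$(ii)$ By \eqref{gradG}, $\|\nabla_\eta\Gamma\|\le8R$, which settles $\alpha=1$. On $K$ we have $\Gamma=I$ and $|I|\le R^2$. So the difference is at most $\min\{2R^2,2R\|\eta-\eta'\|\}\le2R^{2-\alpha}\|\eta-\eta'\|^\alpha$.

$(iii)$ We have $\Gamma(0,\eta)\le0$ and $E(0)=2(T-1)$. Also $\Gamma(p,0)=0$, $\vartheta(t)\ge t^2/8-27$, and $\frac12(t-r)_+^2\ge t^2/4-r^2/2$. Dropping the nonnegative terms of $E$ gives
\[\bar\Phi(\xi)\ge\frac{\|z\|^2}8-27T-\sqrt T\|p\|+\frac{\|p\|^2}4-\frac{r^2}2\ge\frac{\|\xi\|^2}8-30T .\qedhere\]
\end{proof}

We record the derivatives of $E$. It does not depend on the $q_{k,j}$, and
\begin{equation}\label{dE}
\begin{aligned}
b_k:=-\partial_{u_k}E&=1-(1-s_k)\phi'(u_k),\\
\partial_{w_k}E&=\omega'(w_k)+\chi'(w_k)\chi(1-z_k),\\
\partial_{z_k}E&=\vartheta'(z_k)+\chi'(z_k-1)\Theta_k-\big(\chi(w_k)+a_{k+1}\big)(1-|z_k|)_+ .
\end{aligned}
\end{equation}
Here $\Theta_k=\phi(u_k)-\phi(u_{k+1})+\chi(1-z_{k-1})\le5$, where terms with an index out of range are omitted. The derivative $\partial_{w_k}E$ has the sign of $w_k$, and
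\begin{equation}\label{dw}
\min\{2,|w_k|\}\le|\partial_{w_k}E|\le\min\{3,2|w_k|\}.
\end{equation}

\begin{lemma}\label{lem:chain}
Let $1\le t\le n$ and $(\xi,\eta)\in Z_{t-1}$. Then $\nabla\bar f(\xi,\eta)\in Z_t$. Moreover, $\bar f(\xi,\Tr_t\eta')\ge\bar f(\xi,\eta')$ for every $\eta'$.
\end{lemma}
\begin{proof}
By \eqref{dE}, $\partial_{u_k}E=0$ if $k\ge2$ and $z_{k-1}=u_k=z_k=0$. Likewise $\partial_{w_k}E=0$ if $w_k=0$, and $\partial_{z_k}E=0$ if $w_k=z_k=a_{k+1}=0$. The matrix $A$ links only neighbouring positions. The vector $\pi(p)$ is a multiple of $p$, and $\mathrm D\pi(p)^\top v\in\mathrm{span}\{p,v\}$. Since $\Tr_{t-1}K\subseteq K$, the projection of $\eta$ onto $K$ is fixed by $\Tr_{t-1}$, and hence so is $\nabla d(\eta)$. The first claim now follows from \eqref{gradG}. For the second, replacing $\eta'$ by $\Tr_t\eta'$ leaves $I$ unchanged and does not decrease $W$.
\end{proof}

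The next proposition excludes approximate stationarity before the end of the chain, including at points where a cut-off is active.

\begin{proposition}\label{prop:nostat}
Suppose that $z_T\le1$, $\|\eta\|\le2D$, and
\begin{equation}\label{dualcond}
\ip{\nabla_\eta\bar f(\xi,\eta)}{\eta'-\eta}\le\frac{r}{60N}\|\eta'-\eta\|\qquad\text{for all }\eta'\in K\text{ with }\|\eta'\|\le D .
\end{equation}
Then $\|\nabla_\xi\bar f(\xi,\eta)\|>1/20$.
\end{proposition}
\begin{proof}
Suppose not. Write $e=\nabla_p\bar f(\xi,\eta)$, so that $\|e\|\le1/20$, and let $\lambda=(1-r/\|p\|)_+$, with $\lambda=0$ if $p=0$.

\emph{Step 1: exactly one block is pushed.} If $z_k\in[1,3]$, then $\partial_{z_k}E\le-6+5$ by \eqref{dE}, which is excluded. So every $a_k$ is $0$ or $1$, and $a_T=0$. If $a_k=0$, then $z_k<1$ and
\[\tfrac1{20}\ge6|z_k|+\big(\chi(w_k)+a_{k+1}\big)(1-|z_k|)_+\ge\chi(w_k)+a_{k+1},\]
which forces $a_{k+1}=0$. Let $k_*$ be the first index with $a_{k_*}=0$. Then $s_{k_*}=1$, all other $s_k$ vanish, and
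\begin{equation}\label{front}
\chi(w_{k_*})\le\tfrac1{20},\qquad b_{k_*}=1,\qquad b_k=\min\{1,|u_k|/4\}\quad(k\ne k_*).
\end{equation}

\emph{Step 2: $\tau\ge1/2$.} Take $\eta'=0$ in \eqref{dualcond}. By convexity, $\ip{\nabla d(\eta)}{\eta}\ge d$ off $K$. So \eqref{gradG} gives
\begin{equation}\label{tauI}
\tau I\ge8R(1-\tau)d-r^2/2 .
\end{equation}
If $\tau<1/2$, then $\tau I\le R^2/2+Rd$, and $d>0.7R$ by \eqref{taud}. Then \eqref{tauI} gives $r^2/2\ge3Rd-R^2/2>R^2$, which is false.

\emph{Step 3: $\|p\|<2r$.} Suppose that $t=\|p\|\ge2r$, so that $\lambda\ge1/2$. We have $\mathrm D\pi(p)p=(tm'(t)/m(t))\pi(p)$, and the scalar factor lies in $[0,1]$. By \eqref{tauI}, $\ip{\nabla_p\Gamma}{p}\ge-r^2/2\ge-t^2/8$. By \eqref{front} and the sign of $\partial_{w_k}E$, we have $\ip{\nabla_pE}{p}\ge-t-t^2/4$. Thus $t/20\ge\ip ep\ge t^2/8-t$, which is false for $t\ge64$.

Since $2r<R/2$, the map $\pi$ is the identity near $p$, and
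\begin{equation}\label{primal}
\nabla_pE+\lambda p+\tau A^\top\eta=e .
\end{equation}
Let $v^\perp$ denote the projection of $v$ onto the range of $A^\top$, which acts block by block. Write $p_k=t_k\iota+p_k^\perp$. Taking the inner product of the $k$-th block of \eqref{primal} with $\iota$ gives
\begin{equation}\label{kernel}
\partial_{w_k}E+\lambda t_k\|\iota\|^2=b_k+\ip{e_k}{\iota}.
\end{equation}

\emph{Step 4: if $\lambda>0$, then $\|p^\perp\|\le r/20$.} Define $\eta'$ by $\tau A^\top\eta'=(e-\nabla_pE)^\perp$. By \eqref{dw} and \eqref{front}, each block of $\nabla_pE$ has norm at most $\sqrt{10}$, and $\|\nabla_pE\|\le1+2\|p\|\le1+4r$. Since $\tau\ge1/2$, each block of $A^\top\eta'$ has norm at most $7$, and $\|A^\top\eta'\|\le9r$. By \eqref{Abounds}, $\|\eta'\|_\infty\le10\sqrt N$, $\|\eta'\|\le D$ and $\eta'\in K$.

By \eqref{primal}, $\tau A^\top(\eta'-\eta)=\lambda p^\perp$. So \eqref{Abounds} gives $\|\eta'-\eta\|\le3N\lambda\|p^\perp\|$. Since $d(\eta')=0$ and $d$ is convex, the barrier term in \eqref{gradG} has a nonnegative inner product with $\eta'-\eta$. Hence \eqref{dualcond} gives
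\[\lambda\|p^\perp\|^2=\tau\ip{Ap}{\eta'-\eta}\le\frac{r}{60N}\cdot3N\lambda\|p^\perp\| .\]

\emph{Step 5: $\lambda=0$.} Consider a block with $|t_k|>2\|p_k^\perp\|$. Then $w_k$ has the sign of $t_k$, with $|w_k|\ge|t_k|/2$ and $|u_k|\le3|t_k|/2$. The two terms on the left of \eqref{kernel} have the same sign, so
\[\min\{2,|t_k|/2\}\le b_k+\sqrt3\|e_k\|<2 .\]
As $b_k\le s_k+3|t_k|/8$, we get $|t_k|\le8s_k+14\|e_k\|$. Therefore every block satisfies $|t_k|\le2\|p_k^\perp\|+8s_k+14\|e_k\|$, and
\[\|p\|\le\sqrt3\,(2\|p^\perp\|+9)+\|p^\perp\|\le5\|p^\perp\|+16 .\]
If $\lambda>0$, Step 4 gives $\|p\|\le r/4+16\le r$, contradicting the definition of $\lambda$.

With $\lambda=0$, equation \eqref{kernel} at $k_*$ gives $\partial_{w_{k_*}}E\ge1-\sqrt3/20>0.9$. By \eqref{dw}, $w_{k_*}>0.45$. Hence $\chi(w_{k_*})>0.1$, which contradicts \eqref{front}.
\end{proof}

\section{Lower Complexity Bounds}\label{sec:6}
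It remains to hide the coordinates by rotations, and to scale the instance. For matrices $U$ and $V$ with orthonormal columns, indexed by the primal and dual positions respectively, put
\begin{equation}\label{rot}
\hat f(x,y)=\bar f(U^\top x,V^\top y),\qquad\hat S=\{y:\|y\|\le2D,\ V^\top y\in\bar S\}.
\end{equation}
The following lemma adapts the resisting oracle of \cite{CDHS} to ascent calls.

\begin{lemma}\label{lem:resist}
Let $\E_1=\R^{2n+1}$, $\E_2=\R^{2n}$, $x_0\in\E_1$ and $g=0$. For every deterministic algorithm making fewer than $n$ calls, there are $U$ and $V$ with $U^\top x_0=0$ such that, on \eqref{rot}, the $z_T$-coordinate of $U^\top x$ is zero at the primal output $x$.
\end{lemma}
\begin{proof}
Pad the run to $n-1$ calls, and regard the output as the $n$-th query. Each query contains one vector of $\E_1$ and at most one of $\E_2$. After seeing query $t$, choose the column at position $t$. Take it to be a unit vector orthogonal to the earlier columns of its matrix, to all vectors of its space in queries $1,\dots,t$, and to $x_0$ if it is primal. The dimensions allow this. Query $t$ then has coordinates in $Z_{t-1}$, however the later columns are chosen. We must check that its answer depends only on the first $t$ columns.

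For a first-order call this is Lemma \ref{lem:chain}. For an ascent call with $\xi=U^\top x$, consider the problem
\[\max_y\Big\{\theta\bar f(\xi,\Tr_tV^\top y)-\frac\mu2\|y-c\|^2:\ \|y\|\le2D,\ \Tr_tV^\top y\in\bar S\Big\}.\]
It involves only the first $t$ columns. It is a relaxation of \eqref{ascent}, by Lemma \ref{lem:chain} and $\Tr_t\bar S\subseteq\bar S$. Its maximizer $y$ lies in the span of $c$ and the dual columns chosen so far. Indeed, projecting onto that span preserves feasibility and $\Tr_tV^\top y$, and reduces $\|y-c\|$. All later columns are orthogonal to this span, so $\Tr_tV^\top y=V^\top y$. Hence $y$ also solves \eqref{ascent}.

The last position is $z_T$, and its column is orthogonal to the output.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $\alpha\in(0,1]$ and $L,G,\sigma,\Delta>0$. There are $c>0$, depending only on $\alpha$, and $\eps_0>0$ such that the following holds for $0<\eps\le\eps_0$, in dimensions depending on $\eps$. Let $\M$ be the sphere of radius $R_0=8\sqrt{C_0\Delta/L}$ about the origin, let $x_0\in\M$, and let $h=g=0$.

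$(i)$ Every deterministic algorithm that returns an $\eps$-game-stationary point satisfying \eqref{level} on all instances of Assumption \ref{A} with $\ell\le3L$ makes at least
\[c\,L\Delta\,\eps^{-2}\,\mathcal N_{\rm gs}(L)\]
oracle calls on one of them. If $\alpha=1$ and $G<L\sigma$, replace $\mathcal N_{\rm gs}(L)$ by $G/\eps$.

$(ii)$ The same holds for strong $\eps$-optimization stationarity, with the bound $c\,L\Delta\,\eps^{-2}\mathcal N_{\rm os}(L)$.

For $\M=\E_1$, both bounds hold without requiring \eqref{level}. For $\alpha=1$, they hold even if $S$ is known to be the ball of radius $\sigma$ about the origin.
\end{theorem}
\begin{proof}
\emph{Parameters.} Put $s_x=40C_0\eps/L$, $\nu=40\eps s_x$ and $T=\lfloor\Delta/(32\nu)\rfloor$. Take $r^2=7\eps\sigma/\nu$ in case $(i)$ and $r=32$ in case $(ii)$. Let
\[X=\frac{G\sigma^\alpha}{4160\,\nu},\qquad N=\Big\lfloor\min\big\{(X/r^2)^{1/\alpha},\ (X/r^\alpha)^{2/(2+\alpha)}\big\}\Big\rfloor,\qquad s_y=\frac{\sigma}{2D}.\]
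In case $(i)$, up to factors depending only on $\alpha$, the two terms of the minimum are $(G\sigma^{\alpha-1}/\eps)^{1/\alpha}$ and $\mathcal N_{\rm gs}(L)$. For $\alpha<1$ the second is smaller when $\eps$ is small, because $1/\alpha>(4-\alpha)/(2+\alpha)$. For $\alpha=1$ they are $G/\eps$ and $(G^2L\sigma)^{1/3}/\eps$. In case $(ii)$ the second term is smaller for small $\eps$, and it has order $\mathcal N_{\rm os}(L)$.

Thus $n=T(2N+2)$ has the order claimed in the theorem. For small $\eps$ we also have $N\ge1$, $r\ge32$ and $r^2\le T$, and $\eps R\to0$ as $\eps\to0$. Define
\[f(x,y)=\nu\,\hat f(x/s_x,\,y/s_y),\qquad S=s_y\hat S .\]
For $\alpha=1$, $S$ is the ball of radius $\sigma$. Scaling maps oracle calls to oracle calls. So, given an algorithm that makes fewer than $n$ calls, Lemma \ref{lem:resist} supplies $U$ and $V$ with $U^\top x_0=0$ and $z_T=0$ at the output.

\emph{The instance is admissible.} By Lemma \ref{lem:reg}, $\nabla_xf$ is Lipschitz with constant $\nu C_0/s_x^2=L$, and the initial gap is at most $32T\nu\le\Delta$. Since $R\le20\max\{r,\sqrt N\}$, the H\"older constant is at most
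\[8\nu R^{2-\alpha}(26Nr/\sigma)^\alpha\le4160\,\nu\sigma^{-\alpha}\max\{r^2N^\alpha,\ r^\alpha N^{1+\alpha/2}\}\le G .\]
On the sphere, $G_x\le40\eps(1+5R)+LR_0\le2LR_0$ for small $\eps$. Hence $\ell\le3L$.

\emph{The primal residual.} Let $x\in\M$ satisfy \eqref{level}, and put $\xi=U^\top x/s_x$. By Lemma \ref{lem:reg}$(iii)$, $\|\xi\|^2/8\le32T+\Delta/\nu\le2\Delta/\nu$. This means that $\|U^\top x\|\le R_0/2$. So every vector $Uv$ satisfies
\[\|\mathrm{Proj}_xUv\|^2=\|v\|^2-\ip v{U^\top x}^2/R_0^2\ge\tfrac34\|v\|^2 .\]
For $\M=\E_1$ this bound is trivial and does not need \eqref{level}. Since $\nabla_xf=40\eps\,U\nabla_\xi\bar f$, at any point $(x',y)$ we have
\begin{equation}\label{small}
\|\mathrm{Proj}_x\nabla_xf(x',y)\|\le\eps\quad\Longrightarrow\quad\|\nabla_\xi\bar f(U^\top x'/s_x,\,V^\top y/s_y)\|\le1/20 .
\end{equation}

\emph{The dual residual.} Suppose that $y$ has dual residual at most $\eps$ in case $(i)$, or is an exact maximizer in case $(ii)$. Write $y/s_y=V\eta+y^\circ$ with $V^\top y^\circ=0$. In case $(i)$ we have $\eps s_y/\nu\le r/(180N)$. So in both cases, every feasible direction $v$ of $\hat S$ at $y/s_y$ satisfies
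\[\ip{\nabla_\eta\bar f}{V^\top v}\le\frac r{180N}\|v\| .\]
Let $\eta'\in K$ with $\|\eta'\|\le D$ and $\eta'\ne\eta$. If $\|y^\circ\|\le D$, then $v=V(\eta'-\eta)$ is feasible. Otherwise take
\[v=V(\eta'-\eta)-2\|\eta'-\eta\|\,y^\circ/\|y^\circ\| .\]
This direction is feasible, because $\ip v{V\eta+y^\circ}<0$ and $\bar S$ is convex and contains $\eta'$. In both cases $V^\top v=\eta'-\eta$ and $\|v\|\le3\|\eta'-\eta\|$. Hence \eqref{dualcond} holds.

\emph{Conclusion.} Suppose that the output $(x,y)$ is $\eps$-game-stationary, and satisfies \eqref{level} if $\M$ is the sphere. Then \eqref{dualcond} and \eqref{small} with $x'=x$ contradict Proposition \ref{prop:nostat}. This proves $(i)$.

For $(ii)$, suppose instead that the output $x$ is strongly $\eps$-optimization-stationary, and let $x'=x+u$ be as in Definition \ref{def:os}. By \eqref{danskin}, there is a maximizer $y$ at $x'$ with $\|\mathrm{Proj}_x\nabla_xf(x',y)\|\le\eps$. The $z_T$-coordinate of $U^\top x'/s_x$ is at most $\|u\|/s_x\le1$. So Proposition \ref{prop:nostat} is contradicted again.
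\end{proof}

Theorems \ref{thm:upper} and \ref{thm:lower} match in the exponent of $\eps$ for every $\alpha\in(0,1]$. For small $\eps$ and $\ell\le3L$ they also match in $L$, $G$, $\sigma$ and $\Delta$, except for game stationarity with $\alpha=1$ and $G<L\sigma$. We leave open the sharp constant in that regime, the case $\alpha<1$ with a known dual set, and randomized algorithms.

\begin{thebibliography}{99}
\bibitem{AZ} Allen-Zhu, Z.: How to make the gradients small stochastically: even faster convex and nonconvex SGD. In: Advances in Neural Information Processing Systems 31 (2018)
\bibitem{BCS} Bo\c t, R.I., Csetnek, E.R., Sedlmayer, M.: An accelerated minimax algorithm for convex-concave saddle point problems with nonsmooth coupling function. Comput. Optim. Appl. 86, 925--966 (2023)
\bibitem{BAC} Boumal, N., Absil, P.-A., Cartis, C.: Global rates of convergence for nonconvex optimization on manifolds. IMA J. Numer. Anal. 39, 1--33 (2019)
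\bibitem{CDHS} Carmon, Y., Duchi, J.C., Hinder, O., Sidford, A.: Lower bounds for finding stationary points I. Math. Program. 184, 71--120 (2020)
\bibitem{CDW} Chen, B., Deng, K., Wang, H.: A single-loop projected method for nonconvex--concave minimax optimization on compact manifolds. arXiv:2612.16635 (2026)
\bibitem{ManPG} Chen, S., Ma, S., So, A.M.-C., Zhang, T.: Proximal gradient method for nonsmooth optimization over the Stiefel manifold. SIAM J. Optim. 30, 210--239 (2020)
\bibitem{Clarke} Clarke, F.H.: Optimization and Nonsmooth Analysis. SIAM, Philadelphia (1990)
\bibitem{DD} Davis, D., Drusvyatskiy, D.: Stochastic model-based minimization of weakly convex functions. SIAM J. Optim. 29, 207--239 (2019)
\bibitem{DGN} Devolder, O., Glineur, F., Nesterov, Y.: First-order methods of smooth convex optimization with inexact oracle. Math. Program. 146, 37--75 (2014)
\bibitem{Federer} Federer, H.: Curvature measures. Trans. Amer. Math. Soc. 93, 418--491 (1959)
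\bibitem{LOZ} Lan, G., Ouyang, Y., Zhang, Z.: Optimal and parameter-free gradient minimization methods for convex and nonconvex optimization. arXiv:2310.12139 (2023)
\bibitem{LTZJ} Li, H., Tian, Y., Zhang, J., Jadbabaie, A.: Complexity lower bounds for nonconvex-strongly-concave min-max optimization. In: Advances in Neural Information Processing Systems 34 (2021)
\bibitem{LNPZ} Li, J., Nagarajan, M., Pan, S., Zhang, N.: Smoothing meets perturbation: unified and tight analysis for nonconvex-concave minimax optimization. arXiv:2602.14185 (2026)
\bibitem{LP} Li, J., Pan, S.: Optimal oracle complexity for weakly convex optimization. arXiv:2608.03246 (2026)
\bibitem{LJJ} Lin, T., Jin, C., Jordan, M.I.: Near-optimal algorithms for minimax optimization. In: Conference on Learning Theory, pp. 2738--2779 (2020)
\bibitem{Nesterov} Nesterov, Y.: Universal gradient methods for convex optimization problems. Math. Program. 152, 381--404 (2015)
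\bibitem{OX} Ouyang, Y., Xu, Y.: Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems. Math. Program. 185, 1--35 (2021)
\bibitem{PZL} Pan, S., Zheng, T., Li, J.: Optimal deterministic first-order oracle complexity for nonconvex-concave minimax optimization. arXiv:2609.14235 (2026)
\bibitem{TJNO} Thekumparampil, K.K., Jain, P., Netrapalli, P., Oh, S.: Efficient algorithms for smooth minimax optimization. In: Advances in Neural Information Processing Systems 32 (2019)
\bibitem{Tseng} Tseng, P.: On accelerated proximal gradient methods for convex-concave optimization. Manuscript (2008)
\bibitem{WGY} Wu, Q., Gu, Z., Yang, J.: Lower bounds for nonconvex-concave minimax optimization. arXiv:2609.14233 (2026)
\bibitem{XL} Xie, X., Li, Q.: Proximal gradient descent ascent methods for nonsmooth nonconvex-concave minimax problems on Riemannian manifolds. arXiv:2505.02140 (2025)
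\bibitem{RADA} Xu, M., Jiang, B., Liu, Y.-F., So, A.M.-C.: A Riemannian alternating descent ascent algorithmic framework for nonconvex-linear minimax problems on Riemannian manifolds. arXiv:2409.19588 (2024)
\bibitem{ZXS} Zhang, M., Xu, Z., So, A.M.-C.: A single-loop method with optimal leading-order oracle complexity for optimization and game stationarity in nonconvex--concave minimax optimization. arXiv:2609.17973 (2026)
\end{thebibliography}

\end{document}
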